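\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\SN}{\mathbb{S}^{N-1}}
\newcommand{\Es}{E_{\star}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\grad}{\nabla_{\mathrm{sp}}}
\newcommand{\Hess}{\nabla_{\mathrm{sp}}^{2}}

\begin{document}

\title[Free energy of pure $p$-spin models from one critical point]{The free energy of spherical pure $p$-spin models: a short proof by conditioning on one critical point}
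\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the known formulas for the ground state energy, the critical temperature and the free energy of the spherical pure $p$-spin models without external field, and for their maximal multi-samplable overlap at and below the critical temperature. The main step shows that conditioning the Hamiltonian to have a critical point at a suitable height does not affect rotation invariant Lipschitz functionals to leading order. Neither the Parisi formula nor the generalized TAP representation is used.
\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $p\geq2$ and i.i.d.\ standard Gaussian variables $J_{i_1,\dots,i_p}$. The random polynomial
\begin{equation}\label{eq:H}
H_N(\bs):=N^{-\frac{p-1}{2}}\sum_{i_1,\dots,i_p=1}^{N}J_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\end{equation}
restricted to $\SN:=\{\bs\in\R^N:\|\bs\|=\sqrt N\}$, is the Hamiltonian of the spherical pure $p$-spin model. In terms of the overlap $R(\bs,\bs'):=\bs\cdot\bs'/N$ and the function $\nu(t):=t^p$, its covariance on all of $\R^N$ is $N\nu(R(\bs,\bs'))$. We are interested in the free energy and the ground state energy,
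\begin{equation}\label{eq:limits}
F(\beta):=\lim_{N\to\infty}F_N(\beta):=\lim_{N\to\infty}\frac1N\E\log\int_{\SN}e^{\beta H_N(\bs)}d\bs,
\qquad
\Es:=\lim_{N\to\infty}\frac1N\E\max_{\SN}H_N.
\end{equation}
Here and below, $d\bs$ is the uniform probability measure on the sphere in question. The critical inverse-temperature $\beta_c$ is defined by the requirement that, for $\beta\geq0$,
\begin{equation}\label{eq:bc}
F(\beta)=\tfrac12\beta^2\iff\beta\leq\beta_c.
\end{equation}

These quantities can be extracted from the Parisi formula, which for spherical models was formulated by Crisanti and Sommers \cite{CS92} and proved by Talagrand \cite{Tal06} and Chen \cite{Chen}. Subag \cite{SubagPure} computed them in another way, from his generalized Thouless--Anderson--Palmer (TAP) representation \cite{SubagLand}. His theorems also identify an overlap that describes the Gibbs measure $G_{N,\beta}$, the probability measure on $\SN$ with density proportional to $e^{\beta H_N}$. For $q\in[0,1)$, $k\geq1$ and $\epsilon>0$, let
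\[
T(q,k,\epsilon):=\big\{(\bs^1,\dots,\bs^k)\in(\SN)^k:\ |R(\bs^i,\bs^j)-q|<\epsilon\text{ for all }i<j\big\}.
\]
Following \cite{SubagLand}, $q$ is called \emph{multi-samplable} at $\beta$ if
\begin{equation}\label{eq:ms}
\lim_{N\to\infty}\frac1N\log\E\, G_{N,\beta}^{\otimes k}\big(T(q,k,\epsilon)\big)=0\qquad\text{for all }k\geq1,\ \epsilon>0.
\end{equation}
Write $q_\beta$ for the largest such $q$, and set $q_c:=q_{\beta_c}$ and $E_\infty:=2\sqrt{(p-1)/p}$.

The purpose of this paper is to give a short proof of the two main theorems of \cite{SubagPure}, which we now state. The existence of the limits \eqref{eq:limits}, of $\beta_c$, and of $q_\beta$ for $\beta\geq\beta_c$ is proved along the way.

\begin{thm}[Ground state energy and critical parameters]\label{thm:1}
Let $p\geq3$. The equation
\begin{equation}\label{eq:qc}
p(1-q)\log(1-q)+pq-(p-1)q^2=0
\end{equation}
has exactly one root in $(0,1)$, and this root is $q_c$. Moreover,
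\begin{equation}\label{eq:bcEs}
\beta_c=\frac{q_c^{1-\frac p2}}{\sqrt{p(1-q_c)}},\qquad
\Es=\frac{E_\infty}{2}\bigg(\frac{1}{\sqrt{(p-1)(1-q_c)}}+\sqrt{(p-1)(1-q_c)}\bigg).
\end{equation}
\end{thm}

\begin{thm}[Free energy]\label{thm:2}
Let $p\geq3$ and $\beta>\beta_c$. The equation
\begin{equation}\label{eq:qb}
\beta q^{\frac p2-1}(1-q)=\frac{1}{\sqrt{p(p-1)}}\bigg(\frac{\Es}{E_\infty}-\sqrt{\frac{\Es^2}{E_\infty^2}-1}\bigg)
\end{equation}
has exactly two roots in $(0,1)$, and the larger one is $q_\beta$. With $q=q_\beta$,
\begin{equation}\label{eq:F}
F(\beta)=\beta\Es q^{\frac p2}+\frac12\log(1-q)+\frac12\beta^2\big(\nu(1)-\nu(q)-\nu'(q)(1-q)\big).
\end{equation}
\end{thm}

The small changes needed for $p=2$ are given in the Appendix.

\subsection{The conditioning approach}

Let $H_N^u$ be the Hamiltonian conditioned to have a critical point of height $Nu$ at the north pole, and let
\[
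E_0:=\min_{w>0}\sqrt{(1+p/w)\log(1+w)}.
\]
Comparison with a linear Gaussian field gives $\E\max H_N\leq NE_0$. The same bound, applied on each latitude and combined with the Cauchy--Schwarz inequality, shows that for $u>E_0$ the pole is typically a \emph{global} maximum of $H_N^u$. Now $H_N$ has at most two global maxima, so the Kac--Rice formula for their number is an estimate on a probability, and its exponent vanishes at $u=E_0$. Hence a rotation invariant event that is likely for $H_N^u$, with $u$ just above $E_0$, cannot be very unlikely for $H_N$. By concentration of measure, $H_N$ and $H_N^{E_0}$ then have the same ground state energy and the same free energies, including those of several replicas with constrained overlaps (Proposition \ref{prop:transfer}).

For $H_N^{E_0}$, the right-hand side of \eqref{eq:F} is the contribution of one deterministic band around the pole, and the second moment method computes it without truncation. The comparison with a linear field supplies the matching upper bound. A first moment bound rules out larger overlaps.

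We use only textbook results without proof: Gaussian integration by parts and concentration, the Kac--Rice formula, the semicircle law with the convergence of the extreme eigenvalues, and the density of the overlaps of independent uniform points on a sphere.

\subsection{Earlier related works}

Formula \eqref{eq:F} goes back to the physics papers \cite{CS95,KPV}. Its proof in \cite{SubagPure} differentiates the TAP representation in $q$ and $\beta$ and then selects among the roots of the resulting equations. That proof takes from \cite{SubagLand} the representation itself, the value of the correction term at $q_\beta$ and the concentration of the overlap on the corresponding band. It also takes from \cite{SubagConv} the convergence of the free energy of mixed models. None of these results is needed here.

Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} computed the mean number of critical points of $H_N$. The exponent in \eqref{eq:zero} below is their complexity function evaluated at $E_0$. Subag \cite{Subag2nd} obtained $\Es$ from a two-point Kac--Rice computation, and in \cite{SubagGibbs} he proved \eqref{eq:F} for large $\beta$ by studying bands around critical points. The decomposition \eqref{eq:decomp} and the use of moments on a band come from \cite{SubagGibbs}. Centering many replicas at their barycenter, as in Section \ref{subsec:replicas}, is an idea from \cite{SubagLand}. See \cite{SubagSurvey} for a survey.

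The work closest to ours is the proof by Huang and Sellke \cite{HS} of the lower bound in the Parisi formula for all spherical mixed models, adapted to Ising TAP states by Boursier \cite{Boursier}. We owe to \cite{HS} the key idea of applying an interpolation \emph{upper} bound on the bands around a conditioned critical point in order to obtain a \emph{lower} bound on the ground state. Their proof splits the model into layers according to the Parisi minimizer. It runs two truncated second moment arguments, one for critical points and one for the partition function, and joins the layers by the uniform concentration of \cite{SubagLand}. Guerra's bounds are an input, and for non-convex mixtures they rest on Talagrand's positivity principle \cite[Remark 2.6]{HS}. Our argument covers only the pure models, but for them it dispenses with these steps. Proposition \ref{prop:transfer} replaces both the second moment for critical points and the uniform concentration, the band needs no truncation, and the one interpolation we use is proved in a few lines for even and odd $p$ alike.

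That interpolation, Lemma \ref{lem:comp}, is not new. Part (a) is the simplest case of Guerra's bound \cite{Guerra}, in the fractional moment form considered by Talagrand \cite{Tal07}. Part (b) is the one-step case of the zero temperature bound (see \cite{ChenSen}); for pure models Stojnic \cite{Stojnic} derived it directly by comparison with a linear field. The identities \eqref{eq:split} are an algebraic form of the additivity of the Crisanti--Sommers functional over intervals of overlaps, which also underlies \cite{HS}. The Kac--Rice formula was applied to global maxima by Aza\"is and Wschebor \cite{AW05}. Passing from a planted model to the original one by exponential concentration is a familiar device in random constraint satisfaction \cite{ACO}.

\section{The conditioned model}\label{sec:cond}

Until the Appendix we assume that $p\geq3$. We write w.h.p.\ for ``with probability tending to $1$ as $N\to\infty$''.

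We begin with the constants. The function $\psi(w):=(1+p/w)\log(1+w)$ on $(0,\infty)$ satisfies
\[
\psi'(w)=\frac{1-p\phi(w)}{1+w},\qquad\text{where}\quad
\phi(w):=\frac{(1+w)\log(1+w)-w}{w^2}=\int_0^1\frac{1-t}{1+tw}\,dt.
\]
Since $\phi$ decreases strictly from $1/2$ to $0$, the function $\psi$ has a unique minimizer $z$, which is the only solution of $p\phi(z)=1$. Define
\[
E_0:=\sqrt{\psi(z)},\qquad \chi:=\frac{1}{\sqrt{p(1+z)}},\qquad s:=\sqrt{p(p-1)}\,\chi.
\]
The equation $p\phi(z)=1$ reads $\log(1+z)=z(z+p)\chi^2$. Therefore
\begin{equation}\label{eq:id}
E_0=(z+p)\chi,\qquad \log(1+z)=z\chi E_0,\qquad 1+s^2=p\chi E_0.
\end{equation}
Jensen's inequality for the density $2(1-t)$ on $[0,1]$ gives $2\phi(z)\geq1/(1+z/3)$. Hence
\begin{equation}\label{eq:z}
z\geq\tfrac32(p-2),\qquad\text{and in particular}\quad s^2=\frac{p-1}{1+z}<1.
\end{equation}

Next we expand $H_N$ around the pole $\bn:=(0,\dots,0,\sqrt N)$. Write $\bs=r\bn+\sqrt{1-r^2}\,\bt$, with $r\in[-1,1]$ and $\bt$ in the equator $S':=\SN\cap\bn^\perp$. Under $d\bs$ the two coordinates are independent, $\bt$ is uniform, and $r$ has density
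\begin{equation}\label{eq:density}
c_N(1-r^2)^{\frac{N-3}{2}},\qquad c_N\asymp\sqrt N.
\end{equation}
Grouping the terms of \eqref{eq:H} by the number $j$ of indices different from $N$ gives
\begin{equation}\label{eq:decomp}
H_N(\bs)=\sum_{j=0}^p a_j(r)h_j(\bt),\qquad a_j(r):=\binom pj^{1/2}r^{p-j}(1-r^2)^{j/2},
\end{equation}
where $h_j(\bt)=N^{-(j-1)/2}\sum_{i_1,\dots,i_j<N}J^{(j)}_{i_1,\dots,i_j}\tau_{i_1}\cdots\tau_{i_j}$ and all the coefficients $J^{(j)}_{i_1,\dots,i_j}$ are i.i.d.\ standard Gaussian. At the pole, the value is $h_0\sim\mathcal N(0,N)$ and the spherical gradient is $\sqrt p\,J^{(1)}\sim\mathcal N(0,pI_{N-1})$. So, given $H_N(\bn)=Nu$ and $\grad H_N(\bn)=0$, the Hamiltonian has the law of
\begin{equation}\label{eq:Hu}
H_N^u(\bs):=Nur^p+X_r(\bt),\qquad X_r:=\sum_{j=2}^pa_j(r)h_j.
\end{equation}
We use the same $h_j$ for all $u$. The field $X_r$ has covariance $N\nu_{r^2}(R(\bt,\bt'))$, where
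\begin{equation}\label{eq:nuq}
\nu_q(t):=\sum_{j=2}^p\binom pjq^{p-j}(1-q)^jt^j=\nu(q+(1-q)t)-\nu(q)-\nu'(q)(1-q)t.
\end{equation}

Let $\cH_N$ be the space of homogeneous polynomials of degree $p$ on $\R^N$, with the supremum norm over $\SN$. We call a sequence of functions $\Phi_N:\cH_N\to\R$ \emph{regular} if $\Phi_N(P\circ O)=\Phi_N(P)$ for every orthogonal matrix $O$ and, for some $L$ independent of $N$,
\begin{equation}\label{eq:lip}
|\Phi_N(P)-\Phi_N(P')|\leq\frac LN\|P-P'\|_\infty.
\end{equation}
By \eqref{eq:lip}, $\Phi_N(H_N)$ is an $L/\sqrt N$-Lipschitz function of $J$. Gaussian concentration \cite[Theorem 5.6]{BLM} thus gives
\begin{equation}\label{eq:conc}
\P\big(|\Phi_N(H_N)-\E\Phi_N(H_N)|>\delta\big)\leq2e^{-N\delta^2/(2L^2)}.
\end{equation}
For the same reason, $\frac1N\max X_r$ and $\frac1N\log\int e^{\beta X_r}d\bt$ satisfy this bound with $L=1$ and $L=\beta$, respectively.

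The main result of this section is the following.

\begin{prop}\label{prop:transfer}
For any regular sequence $\Phi_N$,
\[
\Phi_N(H_N^{E_0})-\E\Phi_N(H_N)\longrightarrow0\quad\text{in probability}.
\]
Moreover, the limit $\Es$ exists and equals $E_0$.
\end{prop}

It is derived in Section \ref{subsec:transfer} from two lemmas, whose proofs occupy Sections \ref{subsec:comp} and \ref{subsec:pole}.

\begin{lem}\label{lem:comp}
Let $\xi$ be a nonzero polynomial with nonnegative coefficients and $\xi(0)=0$. Let $X$ be a centered Gaussian field with covariance $N\xi(R(\bs,\bs'))$ on the sphere of radius $\sqrt N$ in $\R^n$, where $n\leq N$, and let $\bz$ be a standard Gaussian vector in $\R^n$.

\textup{(a)} Suppose that $q\in(0,1]$ and that $\Delta(t):=\xi(t)-\xi'(q)t$ satisfies $\Delta\geq\Delta(q)$ on $[-1,1]$. Then for $\beta>0$ and $0<m\leq1$,
\begin{equation}\label{eq:compa}
\frac1N\E\log\int e^{\beta X(\bs)}d\bs\leq\frac{\beta^2}{2}\big(\Delta(1)-(1-m)\Delta(q)\big)
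+\frac1{Nm}\log\E\Big(\int e^{\beta\sqrt{\xi'(q)}\,\bz\cdot\bs}d\bs\Big)^m.
\end{equation}

\textup{(b)} For every $w>0$,
\begin{equation}\label{eq:compb}
\frac1N\E\max X\leq\sqrt{\big(\xi(1)+\xi'(1)/w\big)\log(1+w)}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:pole}
For any $\epsilon>0$, w.h.p.\ the pole $\bn$ is a global maximum of $H_N^u$ on $\SN$ simultaneously for all $u\geq E_0+\epsilon$.
\end{lem}

\subsection{Proof of Lemma \ref{lem:comp}}\label{subsec:comp}

Take $\bz$ independent of $X$, and for $\lambda\in[0,1]$ set
\[
Z_\lambda:=\int\exp\Big(\beta\sqrt\lambda\,X(\bs)+\beta\sqrt{(1-\lambda)\xi'(q)}\,\bz\cdot\bs\Big)d\bs.
\]
Let $\langle\cdot\rangle_\lambda$ be the average over two independent samples from the corresponding Gibbs measure. By Gaussian integration by parts,
\begin{align*}
\frac{d}{d\lambda}\E Z_\lambda^m
&=\frac{Nm\beta^2}{2}\,\E\Big[Z_\lambda^m\Big(\Delta(1)-(1-m)\big\langle\Delta(R(\bs^1,\bs^2))\big\rangle_\lambda\Big)\Big]\\
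&\leq\frac{Nm\beta^2}{2}\big(\Delta(1)-(1-m)\Delta(q)\big)\,\E Z_\lambda^m.
\end{align*}
Integrating and using $\E\log Z_1\leq\frac1m\log\E Z_1^m$ proves (a).

The hypothesis of (a) always holds for $q=1$, because $1-t^j\leq j(1-t)$ on $[-1,1]$. Fix $y>0$ and take $q=1$, $\beta\geq y$ and $m=y/\beta$. Then
\[
\log Z_0^m\leq y\sqrt{N\xi'(1)}\,\|\bz\|\leq\frac{w}{2(1+w)}\|\bz\|^2+\frac{1+w}{2w}Ny^2\xi'(1),
\]
while
\begin{equation}\label{eq:chisq}
\E\exp\Big(\frac{w}{2(1+w)}\|\bz\|^2\Big)=(1+w)^{n/2}.
\end{equation}
Dividing \eqref{eq:compa} by $\beta$ and letting $\beta\to\infty$, we obtain
\[
\frac1N\E\max X\leq\frac y2\Big(\xi(1)+\frac{\xi'(1)}{w}\Big)+\frac1{2y}\log(1+w).
\]
Optimizing over $y$ proves (b).\qed

\subsection{Proof of Lemma \ref{lem:pole}}\label{subsec:pole}

We first show that
\begin{equation}\label{eq:latitude}
\frac1N\E\max_{S'}X_r\leq(1-|r|^p)E_0,\qquad0<|r|<1.
\end{equation}
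Put $q=r^2$, $w_1=z(1-q)$ and $w_2=zq/(1+w_1)$, and let
\begin{align*}
A_1&:=\nu_q(1)+\nu_q'(1)/w_1=1-q^p-pq^{p-1}(1-q)+p(1-q^{p-1})/z,\\
A_2&:=q^p(1+p/w_2)=q^p+pq^{p-1}(1-q)+pq^{p-1}/z.
\end{align*}
Then
\begin{equation}\label{eq:split}
A_1+A_2=1+p/z,\qquad\log(1+w_1)+\log(1+w_2)=\log(1+z),
\end{equation}
so by the Cauchy--Schwarz inequality
\[
\sqrt{A_1\log(1+w_1)}+\sqrt{A_2\log(1+w_2)}\leq\sqrt{\psi(z)}=E_0.
\]
The first term is at least $\frac1N\E\max X_r$ by \eqref{eq:compb}. The second equals $|r|^p\sqrt{\psi(w_2)}$, which is at least $|r|^pE_0$ because $z$ minimizes $\psi$. This proves \eqref{eq:latitude}.

To make the bound uniform in $r$, note that by \eqref{eq:compb} and the symmetry of the law of $h_j$,
\begin{equation}\label{eq:K}
K_N:=\frac1N\sum_{j=2}^p\max_{S'}|h_j|\qquad\text{satisfies}\quad\sup_N\E K_N<\infty.
\end{equation}
Since $1-|r|^p\geq1-r^2$, the vectors $\big(a_j(r)/(1-|r|^p)\big)_{2\leq j\leq p}$ with $0<|r|<1$ form a bounded subset of $\R^{p-1}$. Given $\eta>0$, choose $r_1,\dots,r_M$, independent of $N$, whose vectors are an $\eta$-net of this set. Then
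\[
\sup_{0<|r|<1}\frac{\max_{S'}X_r}{N(1-|r|^p)}\leq\max_{i\leq M}\frac{\max_{S'}X_{r_i}}{N(1-|r_i|^p)}+\eta K_N.
\]
By \eqref{eq:latitude} and concentration, the first term on the right is at most $E_0+\epsilon/2$ w.h.p. The second exceeds $\epsilon/2$ with probability $O(\eta/\epsilon)$, and $\eta$ is arbitrary. Hence, w.h.p., $X_r(\bt)\leq N(E_0+\epsilon)(1-|r|^p)$ for all $\bt$ and all $r$, the values $r=0,\pm1$ following by continuity. On this event, \eqref{eq:Hu} gives $H_N^u\leq Nu=H_N^u(\bn)$ whenever $u\geq E_0+\epsilon$.\qed

\subsection{Proof of Proposition \ref{prop:transfer}}\label{subsec:transfer}

Almost surely, $H_N$ has at most two global maximizers. Indeed, $J\mapsto\max H_N$ is convex, hence differentiable almost everywhere. Each maximizer $\bs$ yields the subgradient $N^{-(p-1)/2}\bs^{\otimes p}$, which determines $\bs$ up to sign.

The Kac--Rice formula states that for Borel $\Psi:\SN\times\cH_N\to[0,1]$,
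\[
\E\sum_{\bs:\,\grad H_N(\bs)=0}\Psi(\bs,H_N)
=\frac{\omega_N}{(2\pi p)^{\frac{N-1}{2}}}\int_{\SN}\E\Big[|\det\Hess H_N(\bs)|\,\Psi(\bs,H_N)\,\Big|\,\grad H_N(\bs)=0\Big]d\bs,
\]
where $\omega_N=(2\pi e)^{N/2}e^{o(N)}$ is the area of $\SN$ and $(2\pi p)^{-(N-1)/2}$ is the density of the gradient at zero.\footnote{For continuous $\Psi$ this is \cite[Theorem 6.4]{AW09}, applied in local charts to the smooth nondegenerate Gaussian field $\grad H_N$. Both sides are integrals of $\Psi$ against finite Borel measures, so the identity extends to Borel $\Psi$.}
Expanding \eqref{eq:Hu} to second order at the pole gives
\[
-\Hess H_N^u(\bn)=puI-\sqrt{p(p-1)}\,W=:M_u,\qquad W:=\frac{J^{(2)}+(J^{(2)})^T}{\sqrt{2N}}.
\]
Let $B\subset\cH_N$ be a Borel set invariant under orthogonal transformations. Take $\Psi(\bs,P)$ to be the indicator that $P\in B$ and that $\bs$ is a global maximizer of $P$. By invariance, the integrand does not depend on $\bs$. Conditioning also on $H_N(\bn)$, we get
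\begin{equation}\label{eq:KR}
2\,\P(H_N\in B)\geq e^{o(N)}\Big(\frac ep\Big)^{N/2}\int_\R e^{-Nu^2/2}\,
\E\Big[|\det M_u|\,\mathbf 1\big\{H_N^u\in B,\ \max H_N^u=Nu\big\}\Big]du.
\end{equation}

The matrix $W$ is a GOE matrix of size $N-1$. In probability, its empirical spectral measure converges to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$ \cite[Section 2.1]{AGZ}. By \eqref{eq:id}, $\chi M_{E_0}=(1+s^2)I-sW$. Also,
\[
\int\log(1+s^2-sx)\,d\mu_{\rm sc}(x)
=-\frac2\pi\int_0^\pi\sum_{l\geq1}\frac{s^l\cos l\theta}{l}\,(1-\cos2\theta)\,d\theta=\frac{s^2}{2}.
\]
Fix $\epsilon>0$. W.h.p.\ the eigenvalues of $M_{E_0+\epsilon}$ lie in a fixed compact subset of $(0,\infty)$, and those of $M_u$ increase with $u$. So, w.h.p.,
\begin{equation}\label{eq:det}
\det M_u\geq\chi^{-N}e^{N(s^2/2-\epsilon)}\qquad\text{for all }u\geq E_0+\epsilon.
\end{equation}
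At $u=E_0$ and $\epsilon=0$, the exponential rates in \eqref{eq:KR} and \eqref{eq:det} add up to zero. Indeed, by \eqref{eq:id},
\begin{equation}\label{eq:zero}
\tfrac12\big(1+s^2-\log(p\chi^2)-E_0^2\big)=\tfrac12\big(p\chi E_0+z\chi E_0-E_0^2\big)=0.
\end{equation}

Suppose now that the first claim fails. Then for some $\delta>0$ and along a subsequence, the event
\[
\big|\Phi_N(H_N^{E_0})-\E\Phi_N(H_N)\big|>2\delta
\]
has probability bounded away from zero. Let $B:=\{P:|\Phi_N(P)-\E\Phi_N(H_N)|>\delta\}$ and $\epsilon\leq\delta/(2L)$. Since $\|H_N^u-H_N^{E_0}\|_\infty=N|u-E_0|$, on this event $H_N^u\in B$ for all $u\in[E_0+\epsilon,E_0+2\epsilon]$. Restrict the integral in \eqref{eq:KR} to this interval. By Lemma \ref{lem:pole}, \eqref{eq:det} and \eqref{eq:zero}, along the subsequence,
\[
\P(H_N\in B)\geq\exp\big(-N(\epsilon+2\epsilon E_0+2\epsilon^2)+o(N)\big).
\]
For small $\epsilon$ this contradicts \eqref{eq:conc}, and the first claim follows.

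Apply it to $\Phi_N(P)=\frac1N\max_{\SN}P$. Since $H_N^{E_0}(\bn)=NE_0$, we get $\liminf\frac1N\E\max H_N\geq E_0$. The bound $\frac1N\E\max H_N\leq E_0$ is \eqref{eq:compb} with $\xi=\nu$ and $w=z$.\qed

\section{The free energy and the maximal overlap}\label{sec:fe}

Define $q_0:=z/(1+z)$, $f(q):=q^{\frac p2-1}(1-q)$ and
\[
g(\beta,q):=\beta E_0q^{\frac p2}+\frac12\log(1-q)+\frac12\beta^2\nu_q(1).
\]
The function $f$ vanishes at $0$ and $1$, increases strictly up to $(p-2)/p$ and decreases strictly afterwards. By \eqref{eq:z}, $q_0>(p-2)/(p-1)$, so $f$ is strictly decreasing on $[q_0,1]$. We call a pair $(\beta,q)$ \emph{admissible} if $q\in[q_0,1)$ and $\beta f(q)=\chi$. For such a pair,
\begin{equation}\label{eq:w}
w:=\frac{q}{1-q}\geq z\qquad\text{and}\qquad\beta q^{\frac p2}=w\chi.
\end{equation}
Both theorems will be read off from the next proposition.

\begin{prop}\label{prop:fe}
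If $(\beta,q)$ is admissible, then $F(\beta)$ and $q_\beta$ exist, $F(\beta)=g(\beta,q)$ and $q_\beta=q$.
\end{prop}

For $\beta>0$, $x\in[0,1)$, $\epsilon>0$ and $N>k$, consider the constrained free energy
\[
\Phi_N^{x,k,\epsilon}(P):=\frac1{kN}\log\int_{T(x,k,\epsilon)}e^{\beta\sum_{i\leq k}P(\bs^i)}d\bs^1\cdots d\bs^k.
\]
This is a regular sequence with $L=\beta$, and $\E\Phi_N^{x,k,\epsilon}(H_N)\leq F_N(\beta)$. The proposition is proved in Section \ref{subsec:fe} from three bounds.

\begin{lem}\label{lem:upper}
If $(\beta,q)$ is admissible, then $\limsup_NF_N(\beta)\leq g(\beta,q)$.
\end{lem}

\begin{lem}\label{lem:lower}
If $(\beta,q)$ is admissible, then $\liminf_N\E\Phi_N^{q,k,\epsilon}(H_N)\geq g(\beta,q)$ for all $k\geq1$ and $\epsilon>0$.
\end{lem}

\begin{lem}\label{lem:replicas}
For any $\beta>0$, $x\in[0,1)$ and $\delta>0$, there are $k\geq1$ and $\epsilon>0$ such that $\limsup_N\E\Phi_N^{x,k,\epsilon}(H_N)\leq g(\beta,x)+\delta$.
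\end{lem}

\subsection{Proof of Lemma \ref{lem:upper}}\label{subsec:upper}

We apply Lemma \ref{lem:comp}(a) with $\xi=\nu$ and $m=z/w\leq1$. For even $p$, its hypothesis follows from the convexity of $\Delta(t)=t^p-pq^{p-1}t$. For odd $p$, $\Delta$ is convex on $[0,1]$ and concave on $[-1,0]$, so only $t=-1$ needs checking. Since $q\geq1-\frac1{p-1}$, we have $q^{p-1}\geq\frac14$, and thus
\[
\Delta(-1)-\Delta(q)=q^{p-1}\big(p+(p-1)q\big)-1\geq\tfrac14(2p-2)-1\geq0.
\]

As $\Delta(1)-\Delta(q)=\nu_q(1)$ and $\Delta(q)=-(p-1)q^p$, the first term on the right of \eqref{eq:compa} equals
\[
\tfrac12\beta^2\nu_q(1)-\tfrac12(p-1)zw\chi^2.
\]
For the second term, let $\bv\in\R^N$ and let $r$ be the cosine of the angle between $\bv$ and $\bs$. Then $\bv\cdot\bs\leq\frac{1-q}{2}\|\bv\|^2+\frac{Nr^2}{2(1-q)}$. The function $\frac{r^2}{1-q}+\log(1-r^2)$ is maximal at $r^2=q$. So by \eqref{eq:density}, uniformly in $\bv$,
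\begin{equation}\label{eq:linear}
\log\int e^{\bv\cdot\bs}d\bs\leq\frac{1-q}{2}\|\bv\|^2+\frac N2\big(w+\log(1-q)\big)+o(N).
\end{equation}
Take $\bv=\beta\sqrt{\nu'(q)}\,\bz$. By \eqref{eq:w}, $m(1-q)\beta^2\nu'(q)=pz\chi^2=z/(1+z)$. By \eqref{eq:chisq}, the second term in \eqref{eq:compa} is therefore at most
\[
\frac{w}{2z}\log(1+z)+\frac12\big(w+\log(1-q)\big)+o(1).
\]
Up to $o(1)$, the two terms add up to $g(\beta,q)$, because
\[
-(p-1)zw\chi^2+\frac wz\log(1+z)+w=w\chi^2\big(-(p-1)z+(z+p)+p(1+z)\big)=2w\chi E_0
\]
and $w\chi=\beta q^{p/2}$.\qed

\subsection{Proof of Lemma \ref{lem:lower}}\label{subsec:lower}

We first check that
\begin{equation}\label{eq:small}
\beta^2\nu_q(t)\leq t^2/2,\qquad|t|\leq1.
\end{equation}
Since $\nu_q(t)\leq t^2\nu_q(1)$, it suffices to take $t=1$. By \eqref{eq:nuq} and \eqref{eq:w},
\[
\beta^2\nu_q(1)=\sum_{j=2}^p\binom pj\chi^2w^{2-j}.
\]
By \eqref{eq:z}, the first term is $\frac{p-1}{2(1+z)}\leq\frac{p-1}{3p-4}$, and the ratio of consecutive terms is at most $\frac{p-2}{3w}\leq\frac29$. The sum is thus at most $\frac25\cdot\frac{11}9<\frac12$ for $p=3$, and at most $\frac38\cdot\frac97<\frac12$ for $p\geq4$.

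Let $X:=X_{\sqrt q}$, and for $\eta\geq0$ define
\[
Z:=\int_{S'}e^{\beta X(\bt)}d\bt,\qquad
Y_\eta:=\iint_{|R(\bt,\bt')|\geq\eta}e^{\beta X(\bt)+\beta X(\bt')}d\bt\,d\bt'.
\]
Then $\E Z=e^{N\beta^2\nu_q(1)/2}$. By \eqref{eq:density} in dimension $N-1$, \eqref{eq:small} and the inequality $t^2+\log(1-t^2)\leq-t^4/2$,
\begin{equation}\label{eq:second}
\frac{\E Y_\eta}{(\E Z)^2}\leq C\sqrt N\int_{\eta\leq|t|\leq1}e^{Nt^2/2}(1-t^2)^{\frac{N-4}{2}}dt\leq C'\sqrt N\,e^{-(N-4)\eta^4/4}.
\end{equation}
Since $Y_0=Z^2$, the Paley--Zygmund inequality gives $\P(Z\geq\frac12\E Z)\geq c/\sqrt N$. Together with concentration and Markov's inequality, this shows that $\frac1N\log Z\to\frac12\beta^2\nu_q(1)$ in probability. It then follows from \eqref{eq:second} that $Y_{\epsilon/2}/Z^2\to0$ in probability. Let $U\subset(S')^k$ be the set of $k$-tuples whose pairwise overlaps all lie in $(-\epsilon/2,\epsilon/2)$. By a union bound, w.h.p.,
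\begin{equation}\label{eq:U}
\int_Ue^{\beta\sum_{i\leq k}X(\bt^i)}d\bt^1\cdots d\bt^k\geq Z^k\Big(1-\binom k2\frac{Y_{\epsilon/2}}{Z^2}\Big)\geq\frac12Z^k.
\end{equation}

Consider the points $\bs^i=r_i\bn+\sqrt{1-r_i^2}\,\bt^i$ with $(\bt^i)_{i\leq k}\in U$ and $r_i\in[\sqrt q,\sqrt q+1/N]$. Their overlaps are $q+(1-q)R(\bt^i,\bt^j)+O(1/N)$, so for large $N$ they form a tuple in $T(q,k,\epsilon)$. The interval for $r_i$ has mass $(1-q)^{N/2}e^{o(N)}$ under \eqref{eq:density}. Since the $a_j$ are smooth near $\sqrt q$,
\[
H_N^{E_0}(\bs^i)=NE_0q^{\frac p2}+X(\bt^i)+O(1+K_N).
\]
Integrating over these tuples only, and using \eqref{eq:K} and \eqref{eq:U}, we find that for every $\delta>0$, w.h.p.,
\[
\Phi_N^{q,k,\epsilon}(H_N^{E_0})\geq\beta E_0q^{\frac p2}+\frac12\log(1-q)+\frac12\beta^2\nu_q(1)-\delta.
\]
Proposition \ref{prop:transfer} completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:replicas}}\label{subsec:replicas}

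For a tuple in $T:=T(x,k,\epsilon)$, let $\bar\bs:=\frac1k\sum_i\bs^i$ and write
\[
\sum_{i\leq k}H_N(\bs^i)=kH_N(\bar\bs)+V.
\]
The overlaps $R(\bs^i,\bar\bs)$ and $R(\bar\bs,\bar\bs)$ are within $\epsilon$ of $x_k:=x+(1-x)/k$. By Proposition \ref{prop:transfer} and \eqref{eq:conc}, $\max_{\SN}H_N\leq N(E_0+\epsilon)$ w.h.p. On this event, homogeneity gives
\[
H_N(\bar\bs)\leq N(x_k+\epsilon)^{\frac p2}(E_0+\epsilon)\qquad\text{on all of }T.
\]
For each tuple in $T$, the variable $V$ is centered Gaussian with
\[
\frac{\E V^2}{kN}=1+(k-1)x^p-kx_k^p+O(k\epsilon)\leq\nu_x(1)+O(k\epsilon),
\]
where we used the convexity bound $x_k^p\geq x^p+px^{p-1}(1-x)/k$.

The overlap matrix $Q$ of $k$ independent uniform points on $\SN$ has density $c_{N,k}(\det Q)^{(N-k-1)/2}$ on the positive definite matrices with unit diagonal, where $c_{N,k}$ grows polynomially in $N$ \cite[Section 5.1]{Muirhead}. If all off-diagonal entries equal $x$, then $\det Q=(1-x)^{k-1}(1+(k-1)x)\leq k(1-x)^{k-1}$. So if $\epsilon$ is small enough given $k$, the measure of $T$ is at most $\big(2k(1-x)^{k-1}\big)^{N/2}$ for large $N$. Applying Markov's inequality to $\int_Te^{\beta V}$, we conclude that w.h.p.
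\[
\Phi_N^{x,k,\epsilon}(H_N)\leq\beta(x_k+\epsilon)^{\frac p2}(E_0+\epsilon)+\frac{\log\big(2k(1-x)^{k-1}\big)}{2k}+\frac12\beta^2\nu_x(1)+O(k\epsilon).
\]
Choosing $k$ large and then $\epsilon$ small makes the right-hand side at most $g(\beta,x)+\delta$. By \eqref{eq:conc}, the bound passes to the limit superior of the means.\qed

\subsection{Proof of Proposition \ref{prop:fe}}\label{subsec:fe}

By Lemmas \ref{lem:upper} and \ref{lem:lower}, both $F_N(\beta)$ and $\E\Phi_N^{q,k,\epsilon}(H_N)$ converge to $g(\beta,q)$, for all $k$ and $\epsilon$. For $x\in[0,1)$, the variable
\[
D_N:=\frac1{kN}\log G_{N,\beta}^{\otimes k}\big(T(x,k,\epsilon)\big)=\Phi_N^{x,k,\epsilon}(H_N)-\frac1N\log\int_{\SN}e^{\beta H_N(\bs)}d\bs
\]
is nonpositive and satisfies \eqref{eq:conc} with $L=2\beta$. For $x=q$ we have $\E D_N\to0$, so Jensen's inequality gives \eqref{eq:ms}. Thus $q$ is multi-samplable.

Next, write $\theta:=\beta f(x)/\chi$. Differentiating and using $p\chi E_0=1+s^2$,
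\begin{equation}\label{eq:dg}
\frac{\partial}{\partial x}g(\beta,x)=-\frac{1-pE_0\beta f(x)+p(p-1)\beta^2f(x)^2}{2(1-x)}=-\frac{(1-\theta)(1-s^2\theta)}{2(1-x)}.
\end{equation}
For $x\in(q,1)$ we have $0<\theta<1$, so this derivative is negative and $g(\beta,x)<g(\beta,q)=F(\beta)$. By Lemma \ref{lem:replicas}, for such $x$ there are $k$, $\epsilon$ and $\delta>0$ with $\E D_N\leq-2\delta$ for large $N$. Then
\[
\E\, G_{N,\beta}^{\otimes k}\big(T(x,k,\epsilon)\big)\leq e^{-kN\delta}+\P(D_N>-\delta),
\]
which is exponentially small. Hence no $x>q$ is multi-samplable.\qed

\section{Proof of Theorem \ref{thm:1}}\label{sec:thm1}

Set $\beta_0:=\chi/f(q_0)$. Each $\beta\geq\beta_0$ belongs to exactly one admissible pair $(\beta,q)$. In the notation \eqref{eq:w}, $w=z$ if $\beta=\beta_0$ and $w>z$ otherwise. With $b:=\beta q^{p/2}=w\chi$, Proposition \ref{prop:fe} reads
\[
2F(\beta)-\beta^2=2bE_0-b^2(1+p/w)-\log(1+w).
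\]
For $w=z$, each of the two subtracted terms equals $bE_0$ by \eqref{eq:id}, so $F(\beta_0)=\beta_0^2/2$. For $w>z$, the inequality of arithmetic and geometric means bounds the right-hand side by $2b\big(E_0-\sqrt{\psi(w)}\big)<0$. So $F(\beta)<\beta^2/2$ for $\beta>\beta_0$.

To treat $\beta<\beta_0$, let $\langle\cdot\rangle$ denote the Gibbs average. Gaussian integration by parts gives
\[
\beta-F_N'(\beta)=\beta\,\E\big\langle R(\bs^1,\bs^2)^p\big\rangle=\beta N^{-p}\,\E\big\|\langle\bs^{\otimes p}\rangle\big\|^2\geq0.
\]
Thus $\beta^2/2-F_N(\beta)$ is nondecreasing and vanishes at $0$. It tends to zero at $\beta_0$, and therefore on all of $[0,\beta_0]$. This shows that $F(\beta)$ exists for all $\beta\geq0$ and that \eqref{eq:bc} holds with $\beta_c=\beta_0$. By Proposition \ref{prop:fe}, $q_c=q_0$.

Under the substitution $q=w/(1+w)$ with $w>0$, the left-hand side of \eqref{eq:qc} becomes $q^2(1-p\phi(w))$. Hence $q_0$ is its only zero in $(0,1)$. Finally, $\chi=\sqrt{(1-q_0)/p}$ and $s=\sqrt{(p-1)(1-q_0)}$. The first formula in \eqref{eq:bcEs} is then the definition of $\beta_0$. The second follows from Proposition \ref{prop:transfer} and \eqref{eq:id}, which give
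\begin{equation}\label{eq:Es}
\Es=E_0=\frac{1+s^2}{p\chi}=\frac{E_\infty}{2}\Big(\frac1s+s\Big).
\end{equation}
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:2}}

Since $s<1$, \eqref{eq:Es} shows that the right-hand side of \eqref{eq:qb} equals $s/\sqrt{p(p-1)}=\chi$. So \eqref{eq:qb} is the equation $f(q)=\chi/\beta$. For $\beta>\beta_c$ we have $0<\chi/\beta<f(q_0)$. Hence there are exactly two roots, one in $(0,\frac{p-2}{p})$ and one in $(q_0,1)$. The larger root $q$ forms an admissible pair with $\beta$. By Proposition \ref{prop:fe}, $q_\beta=q$ and $F(\beta)=g(\beta,q)$, which is \eqref{eq:F} because $E_0=\Es$.\qed

\section*{Appendix: the case $p=2$}

For $p=2$ take $z=q_0=0$, $\chi=1/\sqrt2$, $s=1$ and $E_0=\sqrt2$, so that \eqref{eq:id} still holds. Letting $w\to0$ in \eqref{eq:compb} bounds the expected maxima of $H_N$ and of $h_2$ by $\sqrt2N$. Since $X_r=(1-r^2)h_2$, this gives \eqref{eq:latitude}. The rest of the proofs of Lemma \ref{lem:pole} and Proposition \ref{prop:transfer} is unchanged, and $\Es=\sqrt2$.

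The admissible pairs are now those with $\beta\geq1/\sqrt2$ and $q=1-1/(\sqrt2\beta)$. For them \eqref{eq:small} is an equality, so the proof of Lemma \ref{lem:lower} applies, as does that of Lemma \ref{lem:replicas}. For $q=0$, Lemma \ref{lem:upper} is Jensen's inequality. For $q>0$ we have $(1-q)\beta^2\nu'(q)=w=\sqrt2\beta q$, so \eqref{eq:compa} and \eqref{eq:linear} give, for small $m>0$,
\[
\limsup_{N\to\infty}F_N(\beta)\leq\frac12\beta^2\nu_q(1)+\frac12\big(w+\log(1-q)\big)-\frac1{2m}\log(1-mw).
\]
The right-hand side tends to $g(\beta,q)$ as $m\to0$.

By \eqref{eq:dg} with $s=1$, $g(\beta,\cdot)$ is strictly decreasing on $[0,1)$. So Proposition \ref{prop:fe} follows as before, and $F(\beta)=g(\beta,q)\leq g(\beta,0)=\beta^2/2$, with equality only if $q=0$. Together with the monotonicity argument of Section \ref{sec:thm1}, this yields $\beta_c=1/\sqrt2$, $q_c=0$ and, for $\beta>\beta_c$,
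\[
q_\beta=1-\frac1{\sqrt2\beta},\qquad F(\beta)=\sqrt2\beta-\frac12\log(\sqrt2\beta)-\frac34.
\]

\end{document}
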